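\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),font=\upshape}

\title{On the copulas whose upper product is a reflection}
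\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ansari proved that the upper product with the independence copula, \(C\mapsto C\vee\Pi\), is an involution on its range and that its square is the projection onto the stochastically increasing copulas. We replace \(\Pi\) by an arbitrary copula \(D\) and characterize when \(\cT_D(C)=C\vee D\) is an involution on its range. If \(D\) has a positive density, this happens exactly when the density is symmetric and reverse regular of order two. Both the reflection and the projection survive outside this class. For every symmetric, absolutely continuous \(D\), the even iterates of \(\cT_D\) converge to a projection onto a class on which \(\cT_D\) is an isometric involution. If the density is moreover strictly positive and Lipschitz on the closed unit square, the limit is reached after a finite number of steps that does not depend on \(C\). For the Gaussian copula with correlation \(\varrho\in(-1,1)\), we show that \(\cT_D^{n+2}=\cT_D^n\) if and only if \(\varrho\le\cos(\pi/(n+1))\).
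\end{abstract}

\section{Introduction and main results}\label{sec1}

Chatterjee's rank correlation \cite{Chatterjee}, Wasserstein correlations \cite{Wiesel} and rearranged dependence measures \cite{SDS} all measure how close a random variable \(Y\) is to being a function of \(X\). Ansari \cite{Ansari} showed that these constructions are connected by one operation on copulas, the upper product with the independence copula, and that this operation is a reflection. The present paper determines how far this phenomenon extends beyond independence.

Let \(\cC\) be the class of bivariate copulas, with \(\Pi(u,v)=uv\), \(M(u,v)=\min\{u,v\}\) and \(W(u,v)=\max\{u+v-1,0\}\). We write \(f^\top(u,v)=f(v,u)\) and call \(D\in\cC\) \emph{symmetric} if \(D=D^\top\). Inequalities between copulas are pointwise, monotonicity is meant in the weak sense, and \(\lambda\) is the Lebesgue measure. We use the metric of \cite{Trutschnig},
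\[
d_1(C,E)=\int_0^1\!\!\int_0^1|\partial_2C(v,t)-\partial_2E(v,t)|\de t\de v .
\]

\subsection{Upper product transforms}

The \emph{upper product} \cite{AR18} of \(C,D\in\cC\) is the copula
\[
C\vee D\,(v,u)=\int_0^1\min\{\partial_2C(v,t),\partial_2D(u,t)\}\de t .
\]
It has a simple stochastic representation. Let \(K^C_t\) be the conditional law under \(C\) of the first component given that the second equals \(t\), and let \(Q^C_t\) be its quantile function. For independent standard uniform \(X\) and \(U\), put
\begin{equation}\label{triple}
Y=Q_X^C(U),\qquad Z=Q_X^D(U).
\end{equation}
Then \((Y,X)\sim C\), \((Z,X)\sim D\) and \((Y,Z)\sim C\vee D\), and \(Y\) and \(Z\) are comonotone given \(X\). We fix \(D\) and study the transform
\[
\cT_D(C):=C\vee D .
\]

Let \(\cC^\uparrow\) be the class of stochastically increasing (SI) copulas, that is, of copulas that are concave in the second argument. Let \(C^\uparrow\in\cC^\uparrow\) arise from \(C\) by rearranging each \(\partial_2C(v,\cdot)\) decreasingly \cite{AR21,SDS}. The main result of \cite[Theorems 1.1 and 1.3]{Ansari} is that
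\begin{equation}\label{source}
\cT_\Pi(\cC)=\cC^\uparrow,\qquad \cT_\Pi^2(C)=C^\uparrow,\qquad \cT_\Pi(C^\uparrow)=\cT_\Pi(C),
\end{equation}
and that \(\cT_\Pi(C)\) equals \(M\) exactly under independence and \(\Pi\) exactly under perfect dependence. Ansari and Fuchs \cite{AF} use conditional comonotonicity and rearrangements to characterize an order of functional dependence for multivariate predictors. Comparison results for a single upper product with general factors are given in \cite{AR18,AR21}. We know of no earlier study of the iterates of \(\cT_D\) for general \(D\).

\subsection{Reflecting copulas}

We call \(D\) \emph{reflecting} if \(\cT_D^3=\cT_D\). Equivalently, \(\cT_D\) is an involution on its range, so that \(\cT_D^2\) is a projection onto that range. By \eqref{source}, \(\Pi\) is reflecting. Our first result identifies all such copulas.

Write \(K_t=K_t^D\) and \(F_t(u)=K_t([0,u])\), and let
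\[
\sigma(\dd x,\dd z,\dd z'):=\dd x\,K_x(\dd z)\,K_x(\dd z').
\]
The \((z,z')\)-marginal of \(\sigma\) is the Markov product \(D\ast D\) in the convention of \cite{Ansari}. The \emph{likelihood ratio order} \(\nu'\le_{lr}\nu\) means that \(\dd\nu'/\dd(\nu+\nu')\) has a decreasing version.

\begin{theorem}[Characterization of reflecting copulas]\label{thmA}
Let \(D\in\cC\).
\begin{enumerate}
\item \(D\) is reflecting if and only if it is symmetric and, for \(\sigma\)-almost all \((x,z,z')\) with \(z<z'\), there is no Borel set \(B\) with
\begin{equation}\label{NP}
K_z(B)<K_z([0,x])\qquad\text{and}\qquad K_{z'}(B)>K_{z'}([0,x)).
\end{equation}
\item Suppose that almost all \(K_t\) are atomless. Then \(D\) is reflecting if and only if it is symmetric and
\begin{equation}\label{LR}
K_{z'}\le_{lr}K_z\qquad\text{for \((D\ast D)\)-almost all \((z,z')\) with \(z<z'\)}.
\end{equation}
\item Suppose that \(D\) has an almost everywhere positive density \(p\). Then \(D\) is reflecting if and only if it is symmetric and \(p\) is reverse regular of order two, that is,
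\begin{equation}\label{RR}
p(x,z)\,p(x',z')\le p(x,z')\,p(x',z)\qquad\text{for almost all \(x<x'\), \(z<z'\)}.
\end{equation}
\end{enumerate}
\end{theorem}

The independence copula is the case of equality in \eqref{RR}. Other reflecting copulas are the Gaussian, Frank and EFGM copulas with negative parameter, ordinal sums of copies of \(\Pi\), and \(M\) and \(W\). Part (ii) is false if atoms are allowed; see Example \ref{exatom}.

\subsection{Reflection and projection for symmetric copulas}

If \(D\) is symmetric but not reflecting, then \(\cT_D\) is still a reflection on a class smaller than its range. Define
\[
\cC_D:=\{C\in\cC\mid \text{\(Y\) and \(X\) in \eqref{triple} are comonotone given \(Z\)}\}.
\]

\begin{theorem}[Reflection and projection]\label{thmB}
Let \(D\in\cC\) be symmetric.
\begin{enumerate}
\item We have \(C\le\cT_D^2(C)\) for all \(C\in\cC\), with equality if and only if \(C\in\cC_D\). On \(\cC_D\), the map \(\cT_D\) is a \(d_1\)-isometric involution that exchanges \(D\) and \(M\).
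\item If \(D\) is absolutely continuous, there is an idempotent, \(d_1\)-nonexpansive map \(\cP_D\) from \(\cC\) onto \(\cC_D\) that commutes with \(\cT_D\) and satisfies
\[
\sup_{C\in\cC}d_1\big(\cT_D^{2n}(C),\cP_D(C)\big)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

For positive densities, the class and the reflection can be written down explicitly.

\begin{proposition}[Description of \(\cC_D\)]\label{propB}
Let \(D\) be symmetric with an almost everywhere positive density, and let \((Z,X)\sim D\).
\begin{enumerate}
\item \(C\in\cC_D\) if and only if \(t\mapsto F_t^{-1}(\partial_2C(v,t))\) has a decreasing version for every \(v\).
\item \(\cC_D\) consists of the distribution functions \(C_f\) of \((f(X,Z),X)\), where \(f\colon(0,1)^2\to[0,1]\) is Borel and increasing in both arguments and \(f(X,Z)\) is uniform. We have \(\cT_D(C_f)=C_{f^\top}\), and \(C_f\) is a fixed point of \(\cT_D\) if and only if \(f=f^\top\) almost everywhere.
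\item For \(C\in\cC_D\), we have \(\cT_D(C)(v,u)=v-\max_{s\in[0,1]}\{C(v,s)-D(u,s)\}\). In particular, \(\cT_D\) reverses the pointwise order on \(\cC_D\).
\end{enumerate}
\end{proposition}

The condition in (i) is classical. It says that \(C\) is \emph{more regression dependent}, or \emph{more SI}, than \(D\) in the sense of Yanagimoto and Okamoto \cite{YO}; see also \cite{FJ,Lehmann}. Combining the above results gives the following extension of \cite[Theorems 1.1 and 1.3]{Ansari}.

\begin{corollary}\label{corB}
Let \(D\) be symmetric with an almost everywhere positive density that satisfies \eqref{RR}, and let \((Z,X)\sim D\) and \(C\in\cC\).
\begin{enumerate}
\item \(\cT_D(\cC)=\cC_D\), \(\cT_D^2=\cP_D\) and \(\cT_D\circ\cP_D=\cT_D\).
\item \(C=D\) if and only if \(\cT_D(C)=M\) if and only if \(\cT_D^2(C)=D\).
\item \(\cT_D(C)=D\) if and only if \(\cT_D^2(C)=M\) if and only if \((\psi(X),X)\sim C\) for a Borel function \(\psi\) with \((\psi(X),Z)\eqd(X,Z)\).
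\end{enumerate}
\end{corollary}

For \(D=\Pi\), we have \(\cC_\Pi=\cC^\uparrow\) and \(\cP_\Pi(C)=C^\uparrow\), and every \(\lambda\)-preserving \(\psi\) is admitted in (iii). This is exactly Ansari's result. His results on isometry, fixed points and order reversal \cite[Sections 3--5]{Ansari} are the models for Theorem \ref{thmB}\,(i) and Proposition \ref{propB}.

\subsection{Stabilization after finitely many steps}

In \eqref{source}, the projection is a finite power of the transform, whereas Theorem \ref{thmB} only provides a limit. Our last main result shows that, for regular \(D\), no limit is needed, whatever the sign or strength of the dependence in \(D\). Note that \(\cT_D^{n+2}=\cT_D^n\) gives \(\cT_D^n(\cC)=\cC_D\) and \(\cP_D=\cT_D^{2k}\) for \(2k\ge n\).

\begin{theorem}[Finite stabilization]\label{thmC}
\leavevmode
\begin{enumerate}
\item Let \(D\) be symmetric with a density \(p\) such that \(0<a\le p\le b\) and \(\int_0^1p(x,z)\de x=1\) for every \(z\). Suppose that, for some \(\kappa>0\),
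\begin{equation}\label{defect}
\frac{p(x',z')}{p(x',z)}\le\frac{p(x,z')}{p(x,z)}+\kappa\,(z'-z)\qquad\text{for all \(x<x'\), \(z<z'\)}.
\end{equation}
Then \(\cT_D^{n+2}=\cT_D^n\) for all \(n\ge3+b^3\kappa^8/a^9\).
\item Let \(D\) be the Gaussian copula with correlation \(\varrho\in(-1,1)\), and let \(n\ge1\). Then
\[
\cT_D^{n+2}=\cT_D^n\qquad\Longleftrightarrow\qquad\varrho\le\cos\frac{\pi}{n+1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{defect} relaxes \eqref{RR}, which corresponds to \(\kappa=0\). An \(L\)-Lipschitz density with \(p\ge a>0\) satisfies it with \(\kappa=2L/a\). Hence (i) applies to all Frank and Plackett copulas, and to the EFGM and Ali--Mikhail--Haq copulas with parameter in \((-1,1)\). Absolute continuity alone is not enough; see Example \ref{exord}.
\item Both parts are identities on the whole of \(\cC\). No regularity of the argument \(C\) is assumed.
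\item The proofs view \(\cT_D\) as rearranging a function of \((X,Z)\) in one variable, with respect to the conditional law given the other, and then exchanging the variables. For \(D=\Pi\), the identity \(\cT_D^3=\cT_D\) is a continuous form of the fact that sorting the columns of a matrix keeps sorted rows sorted \cite{GK}; see also \cite{CFG}. The proof of Theorem \ref{thmB}\,(ii) combines compactness with a monotone quantity, as is customary for iterated symmetrizations \cite{Klain}. In the Gaussian case, the rearrangement is Ehrhard's symmetrization \cite{Ehrhard}.
\end{enumerate}
\end{remark}

\subsection{Structure of the paper}

Section \ref{sec2} reduces \(\cT_D\) to an operator \(T\) on functions of one variable. Section \ref{sec3} characterizes the identity \(T^3=T\). Section \ref{sec4} proves convergence and finite stabilization of the iterates, and Section \ref{sec5} treats Gaussian copulas. The results stated above are deduced in Section \ref{sec6}, and Section \ref{sec7} concludes.

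\section{Conditional rearrangements and upper products}\label{sec2}

In Sections \ref{sec2}--\ref{sec5}, the copula \(D\) is symmetric. Its measure \(\mu\) therefore has the two disintegrations
\begin{equation}\label{rev}
\mu(\dd x,\dd z)=\dd x\,K_x(\dd z)=\dd z\,K_z(\dd x).
\end{equation}

\subsection{Cuts of a probability measure}

Let \(\nu\) be a probability measure on \([0,1]\) and \(s\in[0,1]\). With \(c=\min\{u\in[0,1]\mid\nu([0,u])\ge s\}\) and \(0/0:=0\), define
\[
\tau_{\nu,s}:=\1_{[0,c)}+\frac{s-\nu([0,c))}{\nu(\{c\})}\,\1_{\{c\}} .
\]
This is the one-sided randomized test of size \(s\). It has \(\nu\)-integral \(s\) and increases pointwise with \(s\). A function that agrees \(\nu\)-almost everywhere with some \(\tau_{\nu,s}\) is called a \emph{\(\nu\)-cut}.

\begin{lemma}[Properties of cuts]\label{lemcut}
Let \(\varphi\colon[0,1]\to[0,1]\) be Borel, \(s=\int\varphi\de\nu\) and \(\tau=\tau_{\nu,s}\).
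\begin{enumerate}
\item For all \(u\), we have \(\int_{[0,u]}\varphi\de\nu\le\min\{s,\nu([0,u])\}=\int_{[0,u]}\tau\de\nu\). Equality holds for all rational \(u\) if and only if \(\varphi\) is a \(\nu\)-cut.
\item \(\varphi\) is a \(\nu\)-cut if and only if \(\{(z,z')\mid z<z',\ \varphi(z)<1,\ \varphi(z')>0\}\) is \(\nu\otimes\nu\)-null.
\item For \(\nu\)-almost all \(x\), we have \(\tau(x)<1\Leftrightarrow s<\nu([0,x])\) and \(\tau(x)>0\Leftrightarrow s>\nu([0,x))\).
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is immediate, since the measure \(\varphi\,\dd\nu\) is determined by its distribution function at the rationals.

(ii): For \(\tau\) itself the set is empty. If \(\varphi\) is not a cut, then the disjoint sets \(\{\varphi<\tau\}\subseteq[0,c]\) and \(\{\varphi>\tau\}\subseteq[c,1]\) both have positive measure. Their product lies in the set in question.

(iii): At an atom \(x\), use \(\tau(x)\nu(\{x\})=\min\{s,\nu([0,x])\}-\min\{s,\nu([0,x))\}\). At any other point, \(\nu([0,x])<s\) gives \(\tau(x)=1\), and \(\nu([0,x])>s\) gives \(\tau(x)=0\). The non-atoms with \(\nu([0,x])=s\) form a \(\nu\)-null set.
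\end{proof}

\subsection{An operator on copula derivatives}

Let \(\cH\subset L^1(\lambda)\) be the set of Borel functions \(h\colon[0,1]\to[0,1]\). For \(h\in\cH\), define
\begin{equation}\label{defT}
\varphi_h(x,z):=\tau_{K_x,h(x)}(z),\qquad Th(z):=\int\varphi_h(x,z)\,K_z(\dd x).
\end{equation}
Then \(Th\in\cH\). By \eqref{rev} and Lemma \ref{lemcut}\,(i),
\begin{equation}\label{prim}
\int_0^uTh(z)\de z=\int_0^1\min\{h(x),F_x(u)\}\de x\qquad\text{for all }u\in[0,1].
\end{equation}
For \(C\in\cC\), we write \(h_v^C(t)=K_t^C([0,v])\), which is a version of \(\partial_2C(v,t)\).

\begin{lemma}[Reduction to \(T\)]\label{lemred}
\leavevmode
\begin{enumerate}
\item \(h_v^{\cT_D(C)}=Th_v^C\) almost everywhere, for all \(C\in\cC\) and \(v\in[0,1]\).
\item \(\cT_D^{n+2}=\cT_D^n\) on \(\cC\) if and only if \(T^{n+2}=T^n\) on \(\cH\).
\item \(T\) is nonexpansive in \(L^1\), and \(\cT_D\) is nonexpansive for \(d_1\).
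\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is \eqref{prim}. For (ii), it suffices to note that every \(h\in\cH\) equals \(h_v^C\) for \(v=\int h\de\lambda\) and some \(C\). This is trivial for \(v\in\{0,1\}\). Otherwise, let \(K_t^C\) be the mixture of the uniform laws on \([0,v]\) and \([v,1]\) with weights \(h(t)\) and \(1-h(t)\). For (iii), cuts of the same measure are ordered, so that \(\|Th-Tk\|_1\le\int|\varphi_h-\varphi_k|\de\mu=\|h-k\|_1\). Now use (i) and integrate over \(v\).
\end{proof}

\begin{proposition}[Functions fixed by \(T^2\)]\label{propfix}
For \(h\in\cH\) and \(u\in[0,1]\), we have \(\int_0^uh\de\lambda\le\int_0^uT^2h\de\lambda\). Moreover, \(T^2h=h\) if and only if \(\varphi_h(\cdot,z)\) is a \(K_z\)-cut for almost all \(z\).
\end{proposition}

\begin{proof}
By \eqref{rev}, Lemma \ref{lemcut}\,(i) and \eqref{prim},
\[
\int_0^uh\de\lambda=\int_0^1\!\!\int_{[0,u]}\varphi_h(x,z)\,K_z(\dd x)\de z\le\int_0^1\min\{Th(z),F_z(u)\}\de z=\int_0^uT^2h\de\lambda .
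\]
The second claim is the equality case of Lemma \ref{lemcut}\,(i).
\end{proof}

Suppose now that \(D\) has an almost everywhere positive density. We then choose every \(K_t\) equivalent to \(\lambda\), so that \(F_t\) is a homeomorphism of \([0,1]\). We call \(g(x):=F_x^{-1}(h(x))\) the \emph{boundary} of \(h\), because \(\varphi_h(x,z)=\1_{\{z<g(x)\}}\). By \eqref{defT}, the boundary \(Sg\) of \(Th\) is given by
\begin{equation}\label{defS}
F_z(Sg(z))=K_z(\{g>z\}),\qquad z\in[0,1].
\end{equation}
For \(D=\Pi\), this reads \(Th(z)=\lambda(h>z)\), and \(T^2h\) is the decreasing rearrangement of \(h\).

\begin{corollary}\label{corfix}
If \(D\) has an almost everywhere positive density, then \(T^2h=h\) if and only if the boundary \(g\) of \(h\) has a decreasing version.
\end{corollary}

\begin{proof}
By Proposition \ref{propfix}, \(T^2h=h\) means that, for almost all \(z\), the set \(\{g>z\}\) equals \([0,Sg(z))\) up to a null set. This holds for decreasing \(g\). Conversely, it implies by Fubini's theorem that \(g(x)=\lambda(\{z\mid x<Sg(z)\})\) for almost all \(x\), and the right-hand side is decreasing.
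\end{proof}

\section{Likelihood ratios and the identity \(T^3=T\)}\label{sec3}

Let \(\mathcal N\) be the set of all \((x,z,z')\) with \(z<z'\) for which some Borel set \(B\) satisfies \eqref{NP}. Let \(\mathcal A\) be the countable algebra generated by the intervals with rational endpoints. Every Borel set can be approximated in \((K_z+K_{z'})\)-measure by sets in \(\mathcal A\), and the inequalities in \eqref{NP} are strict. Hence it is enough to consider \(B\in\mathcal A\), and \(\mathcal N\) is a Borel set.

\begin{proposition}[General criterion]\label{propNP}
We have \(T^3=T\) if and only if \(\sigma(\mathcal N)=0\).
\end{proposition}

\begin{proof}
Apply Proposition \ref{propfix} to \(Th\). It shows that \(T^3h=Th\) if and only if \(z\mapsto\tau_{K_z,Th(z)}(x)\) is a \(K_x\)-cut for almost all \(x\). Under \(\sigma\), both \((x,z)\) and \((x,z')\) have law \(\mu\). By \eqref{rev} and Lemma \ref{lemcut}\,(ii) and (iii), the identity \(T^3h=Th\) is therefore equivalent to
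\begin{equation}\label{bad}
\sigma\big(\{z<z',\ Th(z)<K_z([0,x]),\ Th(z')>K_{z'}([0,x))\}\big)=0 .
\end{equation}
For \(h=\1_B\), we have \(\varphi_h(x,z)=\1_B(x)\) \(\mu\)-almost everywhere, and thus \(Th(z)=K_z(B)\) for almost all \(z\). If \(T^3=T\), taking the union over \(B\in\mathcal A\) in \eqref{bad} gives \(\sigma(\mathcal N)=0\).

Conversely, let \(h\in\cH\) and \(z<z'\), and put \(B=\{y\mid\varphi_h(y,z')>0\}\). The form of \(\tau\) gives \(\varphi_h(\cdot,z')\le\1_B\le\varphi_h(\cdot,z)\) everywhere. Thus \(Th(z')\le K_{z'}(B)\) and \(K_z(B)\le Th(z)\), so the set in \eqref{bad} is contained in \(\mathcal N\).
\end{proof}

To turn this criterion into a likelihood ratio condition, we use a version of the Neyman--Pearson argument. Let \(\nu,\nu'\) be atomless probability measures on \([0,1]\). We say that \(x\) \emph{separates} \((\nu,\nu')\) if no Borel set \(B\) satisfies both \(\nu(B)<\nu([0,x])\) and \(\nu'(B)>\nu'([0,x])\). Put \(m=\nu+\nu'\), \(r=\dd\nu'/\dd m\in[0,1]\) and
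\[
\underline r(x)=\essinf_{[0,x]}r,\qquad \overline r(x)=\esssup_{[x,1]}r .
\]
The essential bounds refer to \(m\), and over an \(m\)-null interval they are \(1\) and \(0\), respectively. Both functions are decreasing.

\begin{lemma}[Separating points]\label{lemsep}
\leavevmode
\begin{enumerate}
\item \(x\) separates \((\nu,\nu')\) if and only if \(\underline r(x)\ge\overline r(x)\). In particular, every \(x\) separates if \(\nu'\le_{lr}\nu\).
\item If \(O=\{0<r<1\}\) has positive \(m\)-measure and \(m\)-almost every point of \(O\) separates, then \(\nu'\le_{lr}\nu\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i): If \(\underline r(x)\ge c\ge\overline r(x)\), then for every \(B\),
\[
(1-c)\big(\nu'(B)-\nu'([0,x])\big)+c\big(\nu([0,x])-\nu(B)\big)=\int(\1_B-\1_{[0,x]})(r-c)\de m\le0 ,
\]
so \(x\) separates. If \(\underline r(x)<c<\overline r(x)\), choose \(E\subseteq[0,x]\cap\{r<c\}\) and \(E'\subseteq(x,1]\cap\{r>c\}\) with \(m(E)=m(E')>0\). This is possible since \(m\) is atomless. The set \(B=([0,x]\setminus E)\cup E'\) has the same \(m\)-measure as \([0,x]\) and a larger \(\nu'\)-measure. Hence \(x\) does not separate.

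(ii): For rational \(q\), we have \(r\ge q\) almost everywhere on the interval \(\{\underline r>q\}\), and \(r\le q\) almost everywhere on the interval \(\{\overline r<q\}\). Thus \(\underline r\le r\le\overline r\) almost everywhere. By (i), the set \(O_0=O\cap\{\underline r=r=\overline r\}\) has full measure in \(O\). Let \(s_-\) and \(s_+\) be its infimum and supremum. For \(x\in O_0\), we have \(r>0\) almost everywhere on \([0,x]\) and \(r<1\) almost everywhere on \([x,1]\). So, up to null sets, \(r>0\) on \([0,s_+)\), \(r<1\) on \((s_-,1]\), and \(r\in\{0,1\}\) outside \([s_-,s_+]\). It follows that \(r\) agrees almost everywhere with the decreasing function that equals \(1\) on \([0,s_-)\), \(\underline r\) on \([s_-,s_+]\), and \(0\) on \((s_+,1]\).
\end{proof}

For atomless \(K_t\), the condition \(\sigma(\mathcal N)=0\) says that \(x\) separates \((K_z,K_{z'})\) for \(\sigma\)-almost all triples with \(z<z'\). For singular \(D\), this could a priori provide only one separating point for each pair. The last two steps of the next proof produce the additional points that Lemma \ref{lemsep}\,(ii) requires.

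\begin{proposition}[Atomless case]\label{propLR}
If all \(K_t\) are atomless, then \(\sigma(\mathcal N)=0\) is equivalent to \eqref{LR}.
\end{proposition}

\begin{proof}
By Lemma \ref{lemsep}\,(i), condition \eqref{LR} implies \(\sigma(\mathcal N)=0\). Assume conversely that \(\sigma(\mathcal N)=0\). Since there are no atoms, \(F_x(z)\) and \(F_z(x)\) lie in \((0,1)\) for \(\mu\)-almost all \((x,z)\).

\emph{Step 1: For \(\sigma\)-almost all triples with \(z<z'\), the measures \(K_z\) and \(K_{z'}\) are not mutually singular.} Indeed, a set \(B\) with \(K_z(B)=0\) and \(K_{z'}(B)=1\) satisfies \eqref{NP} whenever \(F_z(x)>0\) and \(F_{z'}(x)<1\).

\emph{Step 2: With \(m_x:=\int K_{z'}\,K_x(\dd z')\), we have \(K_z\ll m_x\) for \(\mu\)-almost all \((x,z)\).} The measure \(\sigma\) is symmetric in \((z,z')\). Thus \(\mu\)-almost every \((x,z)\) has the following properties: \(0<F_x(z)<1\) and, for \(K_x\)-almost all \(z'\), we have \(0<F_{z'}(x)<1\) and \(x\) separates \((K_{\min\{z,z'\}},K_{\max\{z,z'\}})\). Fix such a pair \((x,z)\) and let \(m_x(N)=0\). Then \(K_{z'}(N)=0\) for \(K_x\)-almost all \(z'\). As \(0<F_x(z)<1\), points \(z'\) with all these properties exist on both sides of \(z\).

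Take one with \(z'>z\). For the pair \((K_z,K_{z'})\), we have \(r=0\) almost everywhere on \(N\). If \(K_z(N\cap[0,x])>0\), then \(\underline r(x)=0\). Lemma \ref{lemsep}\,(i) gives \(\overline r(x)=0\), which contradicts \(F_{z'}(x)<1\). Now take one with \(z'<z\). For the pair \((K_{z'},K_z)\), we have \(r=1\) almost everywhere on \(N\). If \(K_z(N\cap[x,1])>0\), then \(\overline r(x)=1\) and so \(\underline r(x)=1\), which contradicts \(F_{z'}(x)>0\). Hence \(K_z(N)=0\).

\emph{Step 3: Exchanging the separating point.} By Step 2, we can write \(K_z(\dd y)=\ell(x,z,y)\,m_x(\dd y)\) for \(\mu\)-almost all \((x,z)\). A jointly Borel \(\ell\) is obtained as the limit of ratios along dyadic partitions. Let \((X,Z,X')\) have the law
\[
\dd z\,K_z(\dd x)\,K_z(\dd y)=\dd x\,K_x(\dd z)\,K_z(\dd y)=\dd x\,m_x(\dd y)\,\ell(x,z,y)\,K_x(\dd z).
\]
The first expression shows that this law is invariant under exchanging \(X\) and \(X'\). By the second, \((X,X')\) has the law \(\dd x\,m_x(\dd y)\). By the third, \(\ell(x,z,y)K_x(\dd z)\) is then the conditional law of \(Z\) given \((X,X')=(x,y)\).

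Let \(Z'\) be a conditionally independent copy of \(Z\) given \((X,X')\). The law of \((X,X',Z,Z')\) is
\[
\ell(x,z,y)\,\ell(x,z',y)\,m_x(\dd y)\,\sigma(\dd x,\dd z,\dd z'),
\]
and it is again invariant under exchanging \(X\) and \(X'\). Since \(\sigma(\mathcal N)=0\), we have \((X,Z,Z')\notin\mathcal N\) almost surely, and hence also \((X',Z,Z')\notin\mathcal N\) almost surely. Thus, for \(\sigma\)-almost all triples with \(z<z'\), \(m_x\)-almost every \(y\) with \(\ell(x,z,y)\ell(x,z',y)>0\) separates \((K_z,K_{z'})\). We have \(K_z+K_{z'}\ll m_x\), and the set where this product is positive equals the set \(O\) of Lemma \ref{lemsep} up to a \((K_z+K_{z'})\)-null set. By Step 1, \(O\) has positive measure. Lemma \ref{lemsep}\,(ii) now gives \eqref{LR}.
\end{proof}

\begin{example}[Atoms]\label{exatom}
Let \(V\) be standard uniform. Given \(V\), let \(X\) and \(Z\) be independent, each equal to \(2V/3\) with probability \(2/3\) and to \((2+V)/3\) otherwise. Their copula is symmetric and satisfies \eqref{LR}, since \(K_z=K_{z'}\) for \((D\ast D)\)-almost all pairs. With positive \(\sigma\)-probability, \(x=z\) is the smaller atom and \(z'\) is the larger one. Then \(B=\{z'\}\) satisfies \eqref{NP}, so this copula is not reflecting.
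\end{example}

\section{Iterates of \(T\)}\label{sec4}

\subsection{Convergence}

\begin{proposition}[Convergence of the even iterates]\label{propconv}
If \(D\) has a density \(p\), then \(Ph:=\lim_nT^{2n}h\) exists in \(L^1\) for all \(h\in\cH\), and the convergence is uniform in \(h\). The map \(P\) is nonexpansive, \(TP=PT\), and \(T^2P=P\).
\end{proposition}

\begin{proof}
We first show that \(T(\cH)\) is totally bounded. Given \(\varepsilon>0\), choose a finite sum \(\sum c_{ij}\1_{J_i\times J_j}\), with intervals \(J_i\), within \(L^1\)-distance \(\varepsilon\) of \(p\). Then \(Th(z)=\int\varphi_h(x,z)p(x,z)\de x\) is within \(L^1\)-distance \(\varepsilon\) of
\[
z\mapsto\sum_{i,j}c_{ij}\1_{J_j}(z)\int_{J_i}\varphi_h(x,z)\de x .
\]
Each integral is a decreasing function of \(z\) with values in \([0,1]\). By Helly's theorem, such functions form a compact subset of \(L^1\). This proves total boundedness.

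By Proposition \ref{propfix}, \(\int_0^uT^{2n}h\de\lambda\) increases with \(n\) for every \(u\). Hence the relatively compact sequence \((T^{2n}h)\) has only one limit point and converges. The stated properties of \(P\) follow because \(T\) is nonexpansive. Finally, pointwise convergence of nonexpansive maps is uniform on the totally bounded set \(T^2(\cH)\), and \(PT^2=P\).
\end{proof}

\subsection{Finite stabilization}

In this subsection, \(D\) satisfies the assumptions of Theorem \ref{thmC}\,(i), and \(K_z(\dd x)=p(x,z)\,\dd x\). We work with boundaries, and \(Sg\) is defined at every point by \eqref{defS}. Put
\[
\Lambda:=\frac{\kappa}{2a},\qquad\delta:=\frac1{b\Lambda^2}.
\]
A function \(g\colon[0,1]\to[0,1]\) is called \emph{slow} if \(g(x')-g(x)\le\Lambda(x'-x)\) for all \(x\le x'\). Its \emph{rise} is \(\sup_{x\le x'}(g(x')-g(x))\). We show that one step makes any boundary slow, that a small rise is removed in two steps, and that a large rise cannot persist.

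\begin{lemma}[One-step estimate]\label{lemkey}
Let \(g\colon[0,1]\to[0,1]\) be Borel, \(k=Sg\), and \(e_g(z):=\frac12K_z(\{g>z\}\triangle[0,k(z)])\). For \(z<z'\),
\begin{equation}\label{key}
F_{z'}(k(z'))-F_{z'}(k(z))\le\kappa\,e_g(z)\,(z'-z)-a\,\lambda(z<g\le z').
\end{equation}
In particular, \(Sg\) is slow.
\end{lemma}

\begin{proof}
Let \(B=\{g>z\}\), \(J=[0,k(z)]\) and \(R=p(\cdot,z')/p(\cdot,z)\). By \eqref{defS}, the left-hand side of \eqref{key} equals
\[
K_{z'}(g>z')-K_{z'}(J)=\int_{B\setminus J}R\de K_z-\int_{J\setminus B}R\de K_z-K_{z'}(z<g\le z').
\]
The sets \(B\setminus J\) and \(J\setminus B\) both have \(K_z\)-measure \(e_g(z)\), and the first lies to the right of the second. Thus \eqref{defect} and \(p\ge a\) give \eqref{key}. If \(k(z')>k(z)\), the left-hand side of \eqref{key} is at least \(a(k(z')-k(z))\). Since \(e_g\le1/2\), the function \(k\) is slow.
\end{proof}

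\begin{lemma}[Small rise]\label{lemsmall}
If a Borel function \(g\colon[0,1]\to[0,1]\) has rise at most \(\delta\), then \(S^2g\) is decreasing.
\end{lemma}

\begin{proof}
Let \(k=Sg\) and \(\tilde k=Sk\), and put \(\sup\emptyset=0\).

\emph{Step 1: \(k(z')\le k(z)\) whenever \(z'\ge z+\delta\).} Let \(c=\sup\{g>z'\}\). For \(x<c\), there is \(x'>x\) with \(g(x')>z'\), and so \(g(x)>z'-\delta\ge z\). Hence \(\{g>z'\}\subseteq[0,c]\) and \([0,c)\subseteq\{g>z\}\). By \eqref{defS}, \(k(z')\le c\le k(z)\).

\emph{Step 2: \(\kappa\,e_k(y)\le a/\Lambda\) for all \(y\).} Let \(c=\sup\{k>y\}\). By Step 1, \([0,c-\delta)\subseteq\{k>y\}\subseteq[0,c]\), and therefore \(c-\delta\le\tilde k(y)\le c\). The symmetric difference in the definition of \(e_k(y)\) is thus contained in \([c-\delta,c]\). This gives \(\kappa\,e_k(y)\le\kappa b\delta/2=a/\Lambda\).

\emph{Step 3: For every \(y<1\), we have \(\tilde k(y')\le\tilde k(y)\) for all \(y'>y\) close enough to \(y\).} If \(\{k>y\}\) is empty or an interval containing \(0\), then \(e_k(y)=0\), and the claim follows from \eqref{key} applied to \(k\). Otherwise, there are \(s<t\) with \(k(s)\le y<k(t)\). Let \(s_0=\sup\{w\le t\mid k(w)\le y\}\). Then \(k>y\) on \((s_0,t]\). As \(k\) is slow,
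\[
k(w)\le y+\Lambda(w-s_0)\qquad\text{for }w\in[s_0,t].
\]
Let \(y<y'<k(t)\). The case \(w=t\) shows that \(s_0+(y'-y)/\Lambda<t\). Hence \(y<k\le y'\) on \((s_0,s_0+(y'-y)/\Lambda]\), and \(\lambda(y<k\le y')\ge(y'-y)/\Lambda\). By Step 2, the right-hand side of \eqref{key}, applied to \(k\) at \(y<y'\), is at most \(0\). This proves the claim.

Finally, let \(y_0<y_1\) and \(y^*=\sup\{y\in[y_0,y_1]\mid\tilde k(y)\le\tilde k(y_0)\}\). Since \(\tilde k\) is slow, \(\tilde k(y^*)\le\tilde k(y_0)\). Step 3 then forces \(y^*=y_1\).
\end{proof}

For \(h\in\cH\), let \(I(h):=\int_0^1x\,h(x)\de x\in[0,1/2]\).

\begin{lemma}[Large rise]\label{lemlarge}
If the boundary \(g\) of \(h\) is slow and has rise larger than \(\delta\), then \(I(h)-I(T^2h)\ge a\delta^3/(24\Lambda^2)\).
\end{lemma}

\begin{proof}
Let \(k=Sg\). By \eqref{rev}, \(I(h)=\int x\,\1_{\{z<g(x)\}}\de\mu\) and \(I(T^2h)=\int x\,\1_{\{x<k(z)\}}\de\mu\). The sets \(\{g>z\}\) and \([0,k(z)]\) have the same \(K_z\)-measure, so
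\begin{equation}\label{lyap}
I(h)-I(T^2h)=\int_0^1\!\!\int_{\{g>z\}\triangle[0,k(z)]}|x-k(z)|\,K_z(\dd x)\de z .
\end{equation}
Choose \(x_1<x_2\) with \(g(x_2)-g(x_1)>\delta\). For \(g(x_1)<z<g(x_2)\), put \(l_1=(z-g(x_1))/\Lambda\) and \(l_2=(g(x_2)-z)/\Lambda\). As \(g\) is slow, we have \(l_1+l_2\le x_2-x_1\), \(g\le z\) on \([x_1,x_1+l_1]\), and \(g>z\) on \((x_2-l_2,x_2]\). If \(k(z)\ge x_1+l_1\), the first of these intervals lies in the symmetric difference, to the left of \(k(z)\). Otherwise the second one does, to the right of \(k(z)\). The inner integral in \eqref{lyap} is therefore at least \(a\min\{l_1,l_2\}^2/2\). Integration over \(z\) gives at least \(a\Lambda^{-2}\int_0^{\delta/2}s^2\de s=a\delta^3/(24\Lambda^2)\).
\end{proof}

\begin{proposition}\label{propfinite}
We have \(T^{n+2}=T^n\) for all \(n\ge3+b^3\kappa^8/a^9\).
\end{proposition}

\begin{proof}
Let \(h\in\cH\) have boundary \(g\). For \(j\ge1\), the boundary \(S^jg\) of \(T^jh\) is slow. If its rise exceeds \(\delta\) for \(j=1,\dots,N\), then Lemma \ref{lemlarge} gives
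\[
\frac{Na}{24b^3\Lambda^8}\le\sum_{j=1}^N\big(I(T^jh)-I(T^{j+2}h)\big)\le I(Th)+I(T^2h)\le1 ,
\]
so that \(N\le24b^3\Lambda^8/a\le b^3\kappa^8/a^9\). Hence \(S^jg\) has rise at most \(\delta\) for some \(j\le1+b^3\kappa^8/a^9\). By Lemma \ref{lemsmall} and Corollary \ref{corfix}, \(T^{j+4}h=T^{j+2}h\). Applying further powers of \(T\) gives the claim.
\end{proof}

\section{Gaussian copulas}\label{sec5}

For \(\alpha\in[0,\pi]\), let \(G_\alpha\) be the Gaussian copula with correlation \(\cos\alpha\). In this section, \(D=G_\beta\) with \(\beta\in(0,\pi)\). Let \(\gamma\) be the standard normal law and \(\Phi\) its distribution function. In \eqref{triple}, write \(X=\Phi(\xi)\) and \(U=\Phi(\eta)\). Then \(Z=\Phi(\zeta)\) with \(\zeta=\xi\cos\beta+\eta\sin\beta\). The same formula for \(Y\) gives the known identity (see \cite[Section 3]{Ansari})
\begin{equation}\label{gauss}
\cT_D(G_\alpha)=G_{|\alpha-\beta|}.
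\end{equation}
We show that no orbit takes longer to stabilize than that of \(W=G_\pi\).

We need two classical inequalities for Borel sets \(A\subseteq\R\), \(s\ge0\) and \(c\in\R\):
\[
\Phi^{-1}(\gamma(A+[-s,s]))\ge\Phi^{-1}(\gamma(A))+s,\qquad\Phi^{-1}(\gamma(A+c))\ge\Phi^{-1}(\gamma(A))-|c| .
\]
The first is the Gaussian isoperimetric inequality \cite{Borell,ST}. The second is the Neyman--Pearson lemma for a normal shift. Taking \(s=(l'-l)/2\) and \(c=(l+l')/2\), we get
\begin{equation}\label{iso}
\Phi^{-1}(\gamma(A+[l,l']))\ge\Phi^{-1}(\gamma(A))+\min\{-l,l'\}\qquad\text{for }l\le l'.
\end{equation}

For \(\alpha\in(0,\pi]\), let \(\cQ_\alpha\) be the set of \(h\in\cH\) that have a version for which \(q=\Phi^{-1}\circ h\circ\Phi\colon\R\to[-\infty,\infty]\) satisfies
\begin{equation}\label{cone}
q(x-t\sin\alpha)\ge q(x)+t\cos\alpha\qquad\text{for all }x\in\R,\ t\ge0 .
\end{equation}
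Then \(\cQ_\pi=\cH\). For \(\alpha<\pi\), condition \eqref{cone} says that \(q(x)+x\cot\alpha\) is decreasing. Hence \eqref{cone} for \(\alpha\) implies \eqref{cone} for every \(\theta\in[\alpha,\pi]\).

\begin{lemma}[Decrease of the angle]\label{lemangle}
If \(\beta<\alpha\le\pi\), then \(T(\cQ_\alpha)\subseteq\cQ_{\max\{\alpha-\beta,\beta\}}\).
\end{lemma}

\begin{proof}
Let \(h\in\cQ_\alpha\), with \(q\) as in \eqref{cone}. By \eqref{prim}, \(Th(Z)=\mathbb P(U<h(X)\mid Z)\). The standard normal variable \(\xi\sin\beta-\eta\cos\beta\) is independent of \(\zeta\). So a version of \(\Phi^{-1}\circ Th\circ\Phi\) is \(\tilde q(z)=\Phi^{-1}(\gamma(A_z))\), where
\[
A_z=\{w\in\R\mid z\sin\beta-w\cos\beta<q(z\cos\beta+w\sin\beta)\}.
\]
Let \(s>0\), \(\theta\in[\alpha,\pi]\) and \(t=s/\sin(\theta-\beta)\). Replacing \((z,w)\) by \((z-s,w-s\cot(\theta-\beta))\) changes \(z\cos\beta+w\sin\beta\) by \(-t\sin\theta\) and \(z\sin\beta-w\cos\beta\) by \(t\cos\theta\). By \eqref{cone} for \(\theta\), the defining inequality of \(A_z\) is preserved. Letting \(\theta\) run through \([\alpha,\pi]\), we obtain
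\[
A_{z-s}\supseteq A_z+[-s\cot(\alpha-\beta),\,s\cot\beta].
\]
Now \eqref{iso} gives \(\tilde q(z-s)\ge\tilde q(z)+s\min\{\cot(\alpha-\beta),\cot\beta\}\). This is \eqref{cone} for the angle \(\max\{\alpha-\beta,\beta\}\).
\end{proof}

\begin{proposition}\label{propgauss}
If \((n+1)\beta\ge\pi\), then \(T^{n+2}=T^n\). If \((n+1)\beta<\pi\), then \(\cT_D^{n+2}(W)\ne\cT_D^n(W)\).
\end{proposition}

\begin{proof}
For the first claim, it suffices to take the smallest \(n\) with \((n+1)\beta\ge\pi\). Lemma \ref{lemangle}, applied with \(\alpha=\pi-j\beta>\beta\) for \(j=0,\dots,n-1\), gives \(T^n(\cH)\subseteq\cQ_\beta\). The boundary of \(h\in\cQ_\beta\) at the point \(\Phi(x)\) is \(\Phi(x\cos\beta+q(x)\sin\beta)\), which is decreasing. Thus \(T^2h=h\) by Corollary \ref{corfix}.

If \((n+1)\beta<\pi\), then \eqref{gauss} gives \(\cT_D^n(W)=G_{\pi-n\beta}\) and \(\cT_D^{n+2}(W)=G_{|\pi-(n+2)\beta|}\). These copulas differ because \(|\pi-(n+2)\beta|<\pi-n\beta\).
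\end{proof}

\begin{example}[An orbit that never stabilizes]\label{exord}
Let \(D\) be the ordinal sum of the copulas \(G_{\pi/j}\) on the intervals \([1/j,1/(j-1)]\), \(j\ge2\). It is symmetric and absolutely continuous. Let \(C\) be the ordinal sum of copies of \(W\) on the same intervals. By \eqref{triple}, upper products of such ordinal sums are formed block by block. For every \(n\), Proposition \ref{propgauss} shows that \(\cT_D^{n+2}(C)\) and \(\cT_D^n(C)\) differ on each block with \(j>n+1\).
\end{example}

\section{Proofs of Section \ref{sec1}}\label{sec6}

We start with two known facts, valid for all \(C,D\in\cC\); cf.\ \cite{AR18}. In \eqref{triple}, we have \(Y=Z\) almost surely if and only if \(C=D\), and \(Y=X\) almost surely if \(C=M\). Hence
\begin{equation}\label{ends}
\cT_D(C)=M\ \Longleftrightarrow\ C=D,\qquad\text{and}\qquad\cT_D(M)=D^\top .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmA}]
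If \(D\) is reflecting, then \eqref{ends} gives \(\cT_D(D^\top)=\cT_D^3(D)=\cT_D(D)=M\), and so \(D^\top=D\). We may therefore assume that \(D\) is symmetric. Statement (i) follows from Lemma \ref{lemred}\,(ii) and Proposition \ref{propNP}. Statement (ii) follows from Proposition \ref{propLR}, after changing \(K_t\) on a null set of \(t\).

In (iii), \(D\ast D\) has an almost everywhere positive density, and the likelihood ratio of the pair \((K_z,K_{z'})\) is \(r=p(\cdot,z')/(p(\cdot,z)+p(\cdot,z'))\). By Fubini's theorem, \eqref{RR} says that, for almost all \(z<z'\), we have \(r(x')\le r(x)\) for almost all \(x<x'\). This holds if \(r\) has a decreasing version. Conversely, it implies \(\underline r\ge\overline r\), and then \(r\) has a decreasing version by Lemma \ref{lemsep}. Thus \eqref{RR} is equivalent to \eqref{LR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(i): In \eqref{triple}, we have \((Y,Z)\sim\cT_D(C)\) and, by symmetry, \((X,Z)\sim D\). Therefore
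\[
C(v,u)=\mathbb E\,\mathbb P(Y\le v,X\le u\mid Z)\le\mathbb E\min\{\mathbb P(Y\le v\mid Z),\mathbb P(X\le u\mid Z)\}=\cT_D^2(C)(v,u).
\]
Equality for all \((v,u)\) means that \(Y\) and \(X\) are comonotone given \(Z\). So \(\cC_D\) is the set of fixed points of \(\cT_D^2\), and \(\cT_D\) is an involution of this set. A nonexpansive involution is an isometry. By \eqref{ends}, \(\cT_D\) exchanges \(D\) and \(M\).

(ii): By (i), the copulas \(\cT_D^{2n}(C)\) increase to a copula \(\cP_D(C)\). By Lemma \ref{lemred}\,(i) and Proposition \ref{propconv}, \(\cP_D(C)(v,u)=\int_0^uPh_v^C\de\lambda\). Integrating the estimates of Proposition \ref{propconv} over \(v\) gives nonexpansiveness and uniform convergence. The identities \(TP=PT\) and \(T^2P=P\) show that \(\cP_D\) commutes with \(\cT_D\) and maps into \(\cC_D\). By (i), it fixes every element of \(\cC_D\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{propB}]
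Statement (i) follows from Theorem \ref{thmB}\,(i), Lemma \ref{lemred}\,(i) and Corollary \ref{corfix}. For \(C\in\cC_D\), let \(g_v\) be the right-continuous decreasing version on \((0,1)\) of the boundary of \(h_v^C\). Then \(g_v(x)\) is increasing in \(v\) and jointly Borel.

(ii): In \eqref{triple}, for each \(v\), the events \(\{Y>v\}\), \(\{U>h_v^C(X)\}\) and \(\{Z>g_v(X)\}\) agree almost surely. By Fubini's theorem, \(Y=f(X,Z)\) almost surely, where \(f(x,z)=\lambda(\{v\mid g_v(x)<z\})\). This function is increasing in both arguments, and \(C=C_f\).

Conversely, let \(f\) be as in the statement. The increasing function \(u\mapsto f(t,F_t^{-1}(u))\) maps \(\lambda\) to \(K_t^{C_f}\), so it agrees almost everywhere with \(Q_t^{C_f}\), for almost all \(t\). Hence \(C_f\) determines \(f\) almost everywhere, and \(Y=f(X,Z)\) almost surely in \eqref{triple}. In particular, \(Y\) and \(X\) are comonotone given \(Z\). Finally, \((Y,Z)=(f(X,Z),Z)\eqd(f(Z,X),X)\) gives \(\cT_D(C_f)=C_{f^\top}\), and the description of the fixed points follows.

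(iii): We have \(\cT_D(C)(v,u)=v-\int_0^1(h_v^C(t)-F_t(u))^+\de t\). Up to a null set, the integrand is positive exactly on \(\{g_v>u\}\), which is empty or an interval starting at \(0\). The integral therefore equals \(\max_s\int_0^s(h_v^C(t)-F_t(u))\de t=\max_s\{C(v,s)-D(u,s)\}\).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corB}]
By Theorem \ref{thmA}\,(iii), \(\cT_D^3=\cT_D\). Together with Theorem \ref{thmB} and \eqref{ends}, this gives (i), (ii) and the first equivalence in (iii).

If \((\psi(X),X)\sim C\), then \((\psi(X),Z)\sim\cT_D(C)\). It thus remains to show that \(\cT_D(C)=D\) forces almost all \(K_t^C\) to be point masses. Fix \(v\in(0,1)\) and let \(g\) be the boundary of \(h_v^C\). By \eqref{defS}, \(K_z(g>z)=F_z(v)\) for almost all \(z\). For almost all \(z<z'\), the ratio \(R=p(\cdot,z')/p(\cdot,z)\) has a decreasing version that is finite on \((0,1)\), and so
\[
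K_{z'}(z<g\le z')=K_{z'}(g>z)-F_{z'}(v)=\int(\1_{\{g>z\}}-\1_{[0,v]})\,(R-R(v))\de K_z\le0 .
\]
Letting \(z\downarrow0\) and \(z'\uparrow1\) along such pairs shows that \(g\), and hence \(h_v^C\), takes values in \(\{0,1\}\) almost everywhere. Applying this to all rational \(v\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Lemma \ref{lemred}\,(ii), statement (i) follows from Proposition \ref{propfinite}, and statement (ii) follows from Proposition \ref{propgauss} with \(\beta=\arccos\varrho\).
\end{proof}

\section{Conclusion}\label{sec7}

Among copulas with atomless conditional laws, the reflection property found in \cite{Ansari} for \(\Pi\) is equivalent to symmetry together with the likelihood ratio condition \eqref{LR}. For symmetric, absolutely continuous copulas that violate this condition, the square of the transform is replaced by the limit of its even powers. For strictly positive Lipschitz densities and for Gaussian copulas, this limit is itself a finite power.

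Two questions remain open. For symmetric \(D\) with a singular part, \(\cT_D^{2n}(C)\) still converges pointwise by Theorem \ref{thmB}\,(i), but we do not know whether the limit always lies in \(\cC_D\). Further, the number of steps in Theorem \ref{thmC} is exact for Gaussian copulas, while we have not tried to optimize the general bound in part (i).

\end{document}
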